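\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\td}{\theta^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{SGD at the Edge of Stability:\\ A Pathwise Proof of the Stochastic Coupling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the edge of stability, stochastic gradient descent (SGD) oscillates around a projected gradient trajectory on which the sharpness equals $2/\eta$. The stochastic coupling theorem of Liao, Kolomvaki and Kyrillidis says that an explicit recursion predicts this oscillation, together with the loss and the sharpness. Their proof propagates mean-square bounds for the prediction and for its error, and closes them with a stopping time and two supermartingales.

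We give a simpler proof. In natural units, a gradient step is close to one fixed reflection. Once the reflection is undone, SGD is a martingale plus a small drift, so Kolmogorov's inequality keeps it in a ball. Inside the ball the noise cancels from the prediction error, and the rest is deterministic. The proof uses only textbook results and needs no small initial displacement. We also derive the sharpness gap $\Delta S=\eta\beta\sigma_u^2/(4\alpha)$ and make precise the sense in which it describes SGD.
\end{abstract}

\section{Introduction}

\textbf{Motivation.}
Gradient descent on a neural network with step size $\eta$ typically drives the top Hessian eigenvalue, the \emph{sharpness}, to $2/\eta$ and keeps it there \cite{cohen}. Damian, Nichani and Lee \cite{dnl} traced this to the cubic term of the loss. They proved that the iterates equal a \emph{constrained trajectory} plus an explicit oscillation, up to a small error. Liao, Kolomvaki and Kyrillidis \cite{lkk} carried the theory over to SGD. Their main result is a stochastic coupling theorem, from which they obtain a formula for how far noise lowers the sharpness.

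\medskip\noindent\textbf{Problem Statement.}
The proof in \cite{lkk} studies the nonlinear, time-dependent map that defines the prediction. It bounds the growth of that map, its Lipschitz constant, its mean-square truncation error and the second moment of its iterates. The bounds on the prediction and on the error are then closed jointly, by two supermartingales and a stopping time. Two geometric lemmas are imported from \cite{dnl}. We ask:
\begin{quote}
\emph{How much of the stochastic coupling theorem requires probability?}
\end{quote}

\noindent\textbf{Main Contributions.}
One application of Kolmogorov's inequality is enough.
\begin{enumerate}
\item \textbf{Pathwise Coupling (Section~\ref{sec:coupling}).}
We confine SGD first, without reference to the prediction. We then treat the prediction as an approximate run of SGD with the same noise. No growth, Lipschitz or moment estimate for the predicted dynamics is needed. Appendix~\ref{app:coupling} is the entire proof, including the geometric facts that \cite{lkk} import.
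\item \textbf{The Sharpness Gap (Section~\ref{sec:gap}).}
Three exact moment identities give the gap formula. They replace a step in \cite{lkk} where bounds that hold with high probability are used inside expectations.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\textbf{Setup.}
Let $L$ be an average of sample losses on $\mathbb R^d$. Mini-batch SGD is the recursion
\[
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)-\eta\xi_t,\qquad \E[\xi_t\mid\F_t]=0,
\]
where $\F_t$ is generated by $\theta_0$ and the batches drawn before time $t$. Matrices and tensors carry the operator norm, and $P_u^\perp=I-uu^\top$ for a unit vector $u$.

\medskip\noindent\textbf{Sharpness and its gradient.}
Let $S(\theta)\ge\lambda_2(\theta)$ be the two largest eigenvalues of $\nabla^2L(\theta)$, and let $u(\theta)$ be a unit top eigenvector. Where $L$ is $C^3$ and $S>\lambda_2$, both $S$ and a local choice of $u$ are $C^1$ \cite{magnus}. Differentiating $(\nabla^2L)u=Su$ and projecting on $u$ and on $u^\perp$ gives
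\begin{equation}\label{eq:perturb}
\nabla S=\nabla^3L(u,u),\qquad \norm{Du}\le\norm{\nabla^3L}/(S-\lambda_2).
\end{equation}

\noindent\textbf{The constrained trajectory.}
Following \cite{dnl,lkk}, put
\[
\M=\{\theta: S(\theta)\le2/\eta,\ \ip{\nabla L(\theta)}{u(\theta)}=0\},\qquad
\td_{t+1}=\proj_\M\bigl(\td_t-\eta\nabla L(\td_t)\bigr),
\]
where $\proj_\M$ returns a nearest point. The clock starts at the edge of stability: $\td_0$ is a fixed point of $\M$ with $S(\td_0)=2/\eta$. Those papers take $\td_0=\proj_\M(\theta_0)$, which we allow but do not require. As there, the top eigenvalue at $\td_t$ is simple, and successive eigenvectors are oriented consistently.

\medskip\noindent\textbf{Two textbook tools.}
\emph{Kolmogorov's inequality} states that a square-integrable martingale in $\mathbb R^d$ satisfies $\Pr(\max_{t\le T}\norm{M_t}>a)\le\E\norm{M_T}^2/a^2$. It is Doob's inequality \cite{durrett} for the submartingale $\norm{M_t}^2$.

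The \emph{multiplier rule} \cite[Theorem~12.1]{nw} concerns a local minimizer $q$ of $\norm{\theta-p}^2$ on $\{h=0,\ k\le0\}$. If $h,k$ are $C^1$ with independent gradients at $q$, then $q-p=\mu\nabla h(q)+\lambda\nabla k(q)$ for scalars $\mu,\lambda$ with $\lambda k(q)=0$.

\section{The Three Stages of the Proof}

This section is an informal outline. The problem has a small parameter $\epsilon$, and the horizon is of order $1/\epsilon$. We choose units in which the step size and the oscillation amplitude are $1$. The noise then has variance $O(\epsilon)$ per step.

\medskip\noindent\textit{Stage 1: Reflection.}
On a fixed ball around $\td_0$, the Hessian is $2u_0u_0^\top+O(\epsilon)$. The gradient map $G(\theta)=\theta-\nabla L(\theta)$ is therefore a reflection up to $O(\epsilon)$, in value and in derivative.

\medskip\noindent\textit{Stage 2: Confinement.}
Reflect every second iterate. The resulting sequence has drift $O(\epsilon)$ and variance $O(\epsilon)$ per step, so it is unlikely to leave the ball within the horizon.

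\medskip\noindent\textit{Stage 3: Cancellation.}
The predicted iterate obeys the SGD recursion, with the same noise, up to a residual $O(\epsilon^2)$. Subtracting the two recursions removes the noise. Since $G$ is nearly an isometry, the residuals add up to $O(\epsilon)$.

\section{Main Theoretical Results}

Fix a horizon $\T\ge1$. The definitions and assumptions below come from \cite{lkk}, and $t$ ranges over $0,\dots,\T$.

\begin{definition}[Landscape Quantities]
Write $\nabla L_t$, $H_t$, $\nabla^3L_t$, $u_t$, $\nabla S_t$ for the values of $\nabla L$, $\nabla^2L$, $\nabla^3L$, $u$, $\nabla S$ at $\td_t$. Set
\begin{gather*}
\nabla S_t^\perp=P_{u_t}^\perp\nabla S_t,\qquad \kappa_t=\ip{\nabla S_t}{u_t},\qquad
\alpha_t=-\ip{\nabla L_t}{\nabla S_t},\qquad \beta_t=\norm{\nabla S_t^\perp}^2,\\
\delta_t=\sqrt{2\alpha_t/\beta_t},\qquad \epsilon_t=\eta\sqrt{\alpha_t},\qquad
\delta=\max_t\delta_t>0,\qquad \epsilon=\max_t\epsilon_t.
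\end{gather*}
\end{definition}

\begin{assumption}[Regularity]\label{as:reg}
On a neighborhood $\mathcal N$ of the constrained trajectory, $\nabla^3L$ is bounded by $\rho_3$ and is $\rho_4$-Lipschitz.
\end{assumption}

\begin{assumption}[Progressive Sharpening]\label{as:prog}
For constants $c_\alpha,c_\beta>0$, we have $\alpha_t\ge c_\alpha\norm{\nabla L_t}\norm{\nabla S_t^\perp}$ and $\norm{\nabla S_t^\perp}\ge c_\beta\rho_3$.
\end{assumption}

\begin{assumption}[Non-Worst-Case Bounds]\label{as:nw}
For unit vectors $v,w\perp u_t$, we have $\norm{\nabla^3L_t(v,w)}\le C_{\rm nw}\epsilon\rho_3$ and $|v^\top H_tv|\le C_{\rm nw}\epsilon\norm{H_t}$.
\end{assumption}

\begin{assumption}[Scaling]\label{as:scale}
$\T\le c_\T/\epsilon$, $\ \E\norm{\xi_t}^2\le C_\xi\epsilon\delta^2/\eta^2$, and $\rho_4\le C_4\eta\rho_3^2$.
\end{assumption}

We read two of these as the proofs in \cite{lkk} do. First, Assumption~\ref{as:prog} is printed there with $-c_\alpha$, but the form above is the one they use and the one assumed in \cite{dnl}. Second, $\mathcal N$ must be large enough for the Taylor expansions. They work on balls of radius of order $1/(\eta\rho_3)\asymp\delta/\epsilon$. We need only that $\mathcal N$ contain the ball of radius $r\delta$ around $\td_0$, for a constant $r$ fixed in the proof. Their eigengap and noise non-degeneracy assumptions are not needed.

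\subsection{Stochastic Coupling Theorem}\label{sec:coupling}

Let $v_t=\theta_t-\td_t$ be the true displacement.

\begin{definition}[Stochastic Predicted Dynamics]\label{def:pred}
For $v\in\mathbb R^d$, with $x=\ip{u_t}{v}$ and $y=\ip{\nabla S_t^\perp}{v}$, let
\[
\Phi_t(v)=P_{u_{t+1}}^\perp\Bigl[(I-\eta H_t)P_{u_t}^\perp v+\eta\tfrac{\delta_t^2-x^2}{2}\nabla S_t^\perp\Bigr]
-\Bigl[(1+\eta y)x+\tfrac\eta2\kappa_tx^2\Bigr]u_{t+1}.
\]
Set $\hat v_0=v_0$ and $\hat v_{t+1}=\Phi_t(\hat v_t)-\eta\xi_t$, where $\xi_t$ is the noise of the SGD run. Write $\hat x_t=\ip{u_t}{\hat v_t}$ and $\hat y_t=\ip{\nabla S_t^\perp}{\hat v_t}$.
\end{definition}

\begin{theorem}[Stochastic Coupling \cite{lkk}]\label{thm:coupling}
Fix $c_0>0$ and $\omega\in(0,1)$. Suppose that $\E\norm{v_0}^2\le c_0\delta^2$ and that Assumptions~\ref{as:reg}--\ref{as:scale} hold with $c_\T$ sufficiently small. Then, with probability at least $1-\omega$, every $t\le\T$ satisfies
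\begin{align*}
&\max\{\norm{v_t},\norm{\hat v_t}\}=O(\delta),\tag{Norm Bound}\\
&\norm{v_t-\hat v_t}=O(\epsilon\delta),\tag{Deviation}\\
&L(\theta_t)=L(\td_t)+\hat x_t^2/\eta+O(\epsilon\delta^2/\eta),\tag{Loss}\\
&S(\theta_t)=2/\eta+\hat y_t+\kappa_t\hat x_t+O(\epsilon^2/\eta).\tag{Sharpness}
\end{align*}
The threshold for $c_\T$ and the implied constants depend only on $c_0,\omega,c_\alpha,c_\beta,C_{\rm nw},C_\xi,C_4$.
\end{theorem}

The proof is in Appendix~\ref{app:coupling}. In \cite{lkk}, both $c_0$ and $c_\T$ must be small. Here $c_0$ is arbitrary. As a supplement, Appendix~\ref{app:long} shows that $c_\T$ may also be any constant, chosen independently of $\omega$, once $\epsilon$ is small.

\subsection{Derivation of the Sharpness Gap}\label{sec:gap}

The gap formula of \cite{lkk} concerns an equilibrium window to which the coupling theorem is applied. We count time from the start of that window.

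\begin{assumption}[Stationarity and Decorrelation]\label{as:stat}
The law of $(\hat x_t,\hat y_t)$ does not depend on $t$, and
$\E[(1+\eta\hat y_t)^2\hat x_t^2]=(1+\eta\E\hat y_t)^2\,\E\hat x_t^2+O(\epsilon^2\delta^2)$.
\end{assumption}

\begin{assumption}[Frozen Coefficients]\label{as:frozen}
The quantities $H_t,u_t,\nabla S_t^\perp,\alpha_t,\kappa_t$ do not depend on $t$. Dropping the index, $H\nabla S^\perp=0$ and $|\kappa|=O(\epsilon\rho_3)$.
\end{assumption}

\begin{theorem}[Equilibrium Sharpness]\label{thm:gap}
Add Assumptions~\ref{as:stat} and~\ref{as:frozen} to the hypotheses of Theorem~\ref{thm:coupling}. Put $\sigma_u^2=\E\ip{u}{\xi_0}^2$ and $\Delta S=\eta\beta\sigma_u^2/(4\alpha)$. Then
\begin{equation}\label{eq:moments}
\E\hat x_t^2=\delta^2,\qquad \E\hat y_t=-\Delta S+O(\epsilon^2/\eta).
\end{equation}
With probability at least $1-\omega$, every $t\le\T$ satisfies
\begin{equation}\label{eq:gap}
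S(\theta_t)=2/\eta-\Delta S+(\hat y_t-\E\hat y_t)+O(\epsilon^2/\eta).
\end{equation}
If $\max_t\norm{v_t}=O(\delta)$ almost surely, then $\E S(\theta_t)=2/\eta-\Delta S+O(\epsilon^2/\eta)$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Since \eqref{eq:moments} forces $c_0\ge1$, it matters here that $c_0$ need not be small.

In \cite{lkk}, the formula for $\E S(\theta_t)$ is asserted with probability $1-\omega$, and its proof treats the coupling event as certain. Equation~\eqref{eq:gap} says what holds on that event: the formula is correct up to a centered fluctuation. The last claim covers the case where the event is certain. The example below shows that such a qualification is necessary.

\section{An Exactly Solvable Example}

We add noise to a variant of the toy loss in \cite{dnl}. Take $\eta=1$, a small rational $\epsilon$, and
\[
L(x,z,w)=x^2+\tfrac{\epsilon}{\sqrt2}\,z(x^2-1)+\phi(w),
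\]
where $\phi$ is smooth and vanishes on $\mathcal N=\{|w|<1/(2\epsilon)\}$. Use batches of size one and sample losses $L+\frac a2x^2+bw$. Here $a=\epsilon-2$ with probability $\epsilon/2$, and $a=\epsilon$ otherwise. Independently, $b=\pm1/\epsilon$ with probability $\epsilon^3$ each, and $b=0$ otherwise. Both are centered, with variances $2\epsilon-\epsilon^2$ and $2\epsilon$.

Near the origin $\M=\{x=0,\ z\le0\}$, so $\td_0=0$ gives $\td_t\equiv0$, $\alpha=\epsilon^2$, $\beta=2\epsilon^2$, $\delta=1$ and $\kappa=0$. Start SGD at $(\pm1,-1/\sqrt2,0)$ with a fair sign. Each step fixes $z$ and multiplies $x$ by $-(1-\epsilon+a)=\pm1$. Thus $(\hat x_t,\hat y_t)=(\pm1,-\epsilon)$ is stationary, and Assumptions~\ref{as:reg}--\ref{as:frozen} hold. Since $\Delta S=\epsilon-\epsilon^2/2$, this agrees with \eqref{eq:moments}.

On the other hand, $\E S(\theta_1)\ge\epsilon^3\phi''(1/\epsilon)$, which can be arbitrarily large. The assumptions alone therefore do not control the unconditional mean of $S(\theta_t)$.

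\section{Related Work}

\textbf{Edge of Stability.}
The constrained trajectory and the deterministic coupling theorem are due to Damian et al.\ \cite{dnl}, as is the statement of Lemma~\ref{lem:proj}. The stochastic prediction, Theorem~\ref{thm:coupling}, the gap formula and the idea of balancing $\E\hat y_t$ and $\E\hat x_t^2$ are due to Liao et al.\ \cite{lkk}. The Taylor computation in Lemma~\ref{lem:res} is a shortened form of the one in those papers. We know of no other proof of the stochastic theorem.

Andreyev and Beneventano \cite{ab} study the stability threshold of SGD through mini-batch curvature. Berthier \cite{berthier} derives self-stabilization by a formal multiscale expansion, which also factors out the alternating sign. Triggiano \cite{triggiano} proves averaging principles on longer horizons, for a stochastic model and for gradient descent on structured losses. Those results concern the slow component of the dynamics.

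\medskip\noindent\textbf{Proof Techniques.}
Inserting an approximate solution into a stable recursion and summing the residuals is the classical convergence argument for one-step methods \cite{hnw}. Undoing an isometry to turn a stochastic convolution into a martingale is also standard; see \cite{hs}. Our contribution is to apply these devices to the true gradient map on a single ball, which separates the probability from the approximation. The energy in Appendix~\ref{app:long} is modeled on the quadratic part of the conserved quantity in \cite{dnl}.

\section{Conclusion}

The stochastic coupling theorem follows from one maximal inequality and a deterministic comparison of two recursions. The reflection comes from Assumption~\ref{as:nw}, which \cite{lkk} impose on all of $u_t^\perp$; the corresponding Hessian condition in \cite{dnl} is weaker. For the gap formula, stationarity remains a hypothesis, as it is in \cite{lkk}.

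\appendix

\section{Complete Proof of the Stochastic Coupling Theorem}\label{app:coupling}

\subsection{Units and the Reflection}

Translate so that $\td_0=0$. Replace $L(\theta)$ by $\eta\delta^{-2}L(\delta\theta)$, the noise by $\eta\xi_t/\delta$, and the step size by $1$. This divides $\theta_t,\td_t,\hat v_t,\delta_t$ by $\delta$. It multiplies $S,\hat y_t$ by $\eta$, $\ \rho_3,\kappa_t$ by $\eta\delta$, and $\rho_4$ by $\eta\delta^2$. It preserves $\epsilon$, the assumptions and the conclusions. \emph{From now on $\eta=\delta=1$.}

Write $g_t=\nabla L_t$ and $s_t=\nabla S_t^\perp$; both are orthogonal to $u_t$. We have $\delta_t\norm{s_t}=\sqrt2\,\epsilon_t$ and $c_\beta\rho_3\le\norm{s_t}\le\rho_3$. Maximizing over $t$ gives the first estimate below, and the others follow from Assumptions~\ref{as:prog} and~\ref{as:scale} and $\alpha_t\le\epsilon^2$:
\begin{equation}\label{eq:sizes}
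\rho_3=\Theta(\epsilon),\qquad \norm{s_t}=\Theta(\epsilon),\qquad \norm{g_t}=O(\epsilon),\qquad \rho_4=O(\epsilon^2).
\end{equation}
The point $\td_t\in\M$ is a competitor in the projection that defines $\td_{t+1}$. Hence the step $d_t=\td_{t+1}-\td_t$ satisfies
\begin{equation}\label{eq:compete}
\norm{d_t+g_t}\le\norm{g_t},\qquad\text{so}\qquad \norm{d_t}\le2\norm{g_t}\quad\text{and}\quad\norm{\td_t}=O(c_\T).
\end{equation}

Let $r=2+\sqrt{(c_0+C_\xi)/\omega}$ and $\B=\{\norm\theta\le r\}$. Implied constants may now depend on $r$, but not on $c_\T\le1$, which is chosen last. In particular, $\epsilon\le c_\T$ is as small as we wish, and $\norm{\td_t}\le r-1$.

Assumption~\ref{as:nw} and $S(0)=2$ give $\norm{H_0}=2$ and $H_0=2u_0u_0^\top+O(\epsilon)$. Since $\rho_3=O(\epsilon)$,
\begin{equation}\label{eq:hess}
\nabla^2L=2u_0u_0^\top+O(\epsilon)\quad\text{throughout }\B.
\end{equation}
Put $G(\theta)=\theta-\nabla L(\theta)$, and let $R=I-2u_0u_0^\top$ be the reflection in $u_0^\perp$. Then $DG=R+O(\epsilon)$ and $G(0)=O(\epsilon)$, so on $\B$
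\begin{equation}\label{eq:G}
G(\theta)=R\theta+O(\epsilon),\qquad G\text{ is }(1+O(\epsilon))\text{-Lipschitz}.
\end{equation}
Equation \eqref{eq:hess} also gives $S-\lambda_2\ge1$ on $\B$, and lets us orient $u$ by $\ip u{u_0}>0$. By \eqref{eq:perturb} and \eqref{eq:sizes}, on $\B$
\begin{equation}\label{eq:lip}
S\text{ and }u\text{ are }O(\epsilon)\text{-Lipschitz},\qquad \nabla S\text{ is }O(\epsilon^2)\text{-Lipschitz}.
\end{equation}

\subsection{Confinement}

This is the only probabilistic step.

\begin{lemma}[Confinement]\label{lem:conf}
With probability at least $1-\omega$, $\ \norm{\theta_t}\le r-1$ for all $t\le\T$.
\end{lemma}

\begin{proof}
The sequence $M_t=\theta_0-\sum_{j<t}R^{j+1}\xi_j$ is a martingale with $\E\norm{M_\T}^2\le c_0+C_\xi$. By Kolmogorov's inequality, $\max_t\norm{M_t}\le r-2$ with probability at least $1-\omega$. Work on this event, and suppose $\theta_0,\dots,\theta_{t-1}\in\B$. For $j<t$, \eqref{eq:G} gives $\theta_{j+1}=R\theta_j-\xi_j+O(\epsilon)$. Multiply by $R^{j+1}$, use $R^2=I$, and sum:
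\[
R^t\theta_t=M_t+O(\epsilon t).
\]
Thus $\norm{\theta_t}\le r-2+O(c_\T)\le r-1$, which closes the induction.
\end{proof}

\subsection{The One-Step Residual}

\begin{lemma}[Constrained Step]\label{lem:proj}
For $t<\T$, we have $S(\td_{t+1})=2$ and $d_t+g_t=-\frac12\delta_t^2s_t+O(\epsilon^3)$.
\end{lemma}

\begin{proof}
By induction $S(\td_t)=2$. If $g_t=0$, then $d_t=0$ and $\delta_t=0$, so assume $g_t\ne0$. In $\B$, the set $\M$ is $\{h=0,\ k\le0\}$, where
\[
h=\tfrac12\ip{\nabla L}{u},\qquad k=(S-2-\kappa_th)/\norm{s_t}.
\]
Both functions vanish at $\td_t$. Let $n=s_t/\norm{s_t}$. The segment $[\td_t,\td_{t+1}]$ has length $O(\epsilon)$, so on it $\nabla L=O(\epsilon)$ and, by \eqref{eq:lip},
\[
\nabla h=\tfrac12Su+\tfrac12(Du)^\top\nabla L=u_t+O(\epsilon^2),\qquad \nabla k=n+O(\epsilon^2).
\]
These gradients are nearly orthonormal. The multiplier rule therefore applies at $\td_{t+1}$, and by \eqref{eq:compete} the multipliers are $O(\norm{g_t})$. Writing $\approx$ for equality up to $O(\epsilon^2\norm{g_t})$, we obtain
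\[
d_t+g_t\approx\mu u_t+\lambda n,\qquad \lambda\,k(\td_{t+1})=0.
\]
Integrating $\nabla h$ and $\nabla k$ along the segment gives $\ip{u_t}{d_t}\approx0$ and $\ip n{d_t}\approx k(\td_{t+1})$. Hence $\mu\approx0$ and, by Assumption~\ref{as:prog},
\[
\lambda\approx k(\td_{t+1})+\ip n{g_t}\le-c_\alpha\norm{g_t}.
\]
So $\lambda\neq0$. This forces $k(\td_{t+1})=0$, that is, $S(\td_{t+1})=2$. Finally, $d_t+g_t\approx\ip n{g_t}n=-(\alpha_t/\beta_t)s_t=-\frac12\delta_t^2s_t$.
\end{proof}

\begin{lemma}[Residual]\label{lem:res}
If $t<\T$ and $\td_t+v\in\B$, then $\td_{t+1}+\Phi_t(v)=G(\td_t+v)+O(\epsilon^2)$.
\end{lemma}

\begin{proof}
Write $v=xu_t+z$ with $z\perp u_t$, and $y=\ip{s_t}z$. Note that $\norm v\le2r$. By Assumption~\ref{as:nw}, the symmetric trilinear form $\nabla^3L_t$ is $O(\epsilon^2)$ on bounded arguments whenever two of them are orthogonal to $u_t$. Together with \eqref{eq:perturb}, this gives
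\[
\nabla^3L_t(u_t,u_t)=s_t+\kappa_tu_t,\qquad \nabla^3L_t(u_t,z)=yu_t+O(\epsilon^2),\qquad \nabla^3L_t(z,z)=O(\epsilon^2).
\]
Insert these into the Taylor expansion $\nabla L(\td_t+v)=g_t+H_tv+\frac12\nabla^3L_t(v,v)+O(\epsilon^2)$. Since $H_tu_t=2u_t$,
\begin{equation}\label{eq:taylor}
G(\td_t+v)=\td_t-g_t+\bigl[(I-H_t)z-\tfrac12x^2s_t\bigr]-\bigl[(1+y)x+\tfrac12\kappa_tx^2\bigr]u_t+O(\epsilon^2).
\end{equation}
By Lemma~\ref{lem:proj}, $\td_t-g_t=\td_{t+1}+\frac12\delta_t^2s_t+O(\epsilon^3)$. So \eqref{eq:taylor} is the claim, with $u_t$ in place of $u_{t+1}$ in the definition of $\Phi_t$. That replacement costs $O(\epsilon^2)$, because both brackets in the definition are $O(1)$ and $\norm{u_{t+1}-u_t}=O(\epsilon\norm{d_t})=O(\epsilon^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}\label{app:finish}

\begin{proof}
Fix a sample path with $\max_t\norm{\theta_t}\le r-1$, as in Lemma~\ref{lem:conf}. Put $\hat\theta_t=\td_t+\hat v_t$ and $e_t=\norm{\theta_t-\hat\theta_t}=\norm{v_t-\hat v_t}$. If $e_t\le1$, then $\hat\theta_t\in\B$, and Lemma~\ref{lem:res} gives
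\[
\hat\theta_{t+1}=G(\hat\theta_t)-\xi_t+O(\epsilon^2),\qquad\text{while}\qquad \theta_{t+1}=G(\theta_t)-\xi_t.
\]
The noise cancels, and \eqref{eq:G} yields $e_{t+1}\le(1+C\epsilon)e_t+C\epsilon^2$ for a constant $C$. Since $e_0=0$, induction gives
\[
e_t\le\epsilon\bigl((1+C\epsilon)^t-1\bigr)\le\epsilon\exp(Cc_\T)\le1\qquad(t\le\T).
\]
This proves (Deviation). It also proves (Norm Bound), as $\theta_t,\hat\theta_t,\td_t$ all lie in $\B$.

Now expand $L$ and $S$ at $\td_t$. Using \eqref{eq:hess}, \eqref{eq:lip}, $u_t=u_0+O(\epsilon)$ and $v_t=\hat v_t+O(\epsilon)$,
\begin{align*}
L(\theta_t)-L(\td_t)&=\ip{g_t}{v_t}+\ip{u_0}{v_t}^2+O(\epsilon)=\hat x_t^2+O(\epsilon),\\
S(\theta_t)-2&=\ip{\nabla S_t}{v_t}+O(\epsilon^2)=\hat y_t+\kappa_t\hat x_t+O(\epsilon^2).
\end{align*}
These are (Loss) and (Sharpness).
\end{proof}

\section{Proof of the Sharpness Gap Theorem}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
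Keep $\eta=\delta=1$. Then $\beta=2\epsilon^2$, $\ \kappa=O(\epsilon^2)$ and $\Delta S=\sigma_u^2/2=O(\epsilon)$. Let $(x,y)$ and $(x',y')$ be $(\hat x_t,\hat y_t)$ at times $0$ and $1$, and put $\bar y=\E y$. Under Assumption~\ref{as:frozen}, Definition~\ref{def:pred} reads
\[
x'=-D-\ip u{\xi_0},\qquad y'=y+\epsilon^2(1-x^2)-\ip{s}{\xi_0},\qquad D:=(1+y)x+\tfrac12\kappa x^2.
\]
Since $\E\norm{v_0}^2\le c_0$, we have $x,y\in L^2$ and $|\bar y|\le\epsilon\sqrt{2c_0}\le\frac12$. By stationarity $y'\in L^2$, so the second recursion gives $x^2\in L^2$.

The noise is centered given $\F_0$. Thus $\E y'=\E y$, $\ \E y'^2=\E y^2$ and $\E x'^2=\E x^2$ become, in turn,
\begin{equation}\label{eq:balance}
\E x^2=1,\qquad \gamma:=\Cov(y,x^2)=\tfrac12\epsilon^2\Var(x^2)+\sigma_S^2,\qquad \E D^2=1-\sigma_u^2,
\end{equation}
where $\sigma_S^2=\E\ip{\nabla S^\perp}{\xi_0}^2/\beta$. By Cauchy--Schwarz and Assumption~\ref{as:stat},
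\[
(1+\bar y+\gamma)^2=\bigl(\E[(1+y)x^2]\bigr)^2\le\E[(1+y)^2x^2]=(1+\bar y)^2+O(\epsilon^2).
\]
As $\gamma\ge0$ and $1+\bar y\ge\frac12$, this forces $\gamma=O(\epsilon^2)$. Then \eqref{eq:balance} gives $\E x^4=O(1)$, so $D$ differs from $(1+y)x$ by $O(\epsilon^2)$ in $L^2$. Therefore
\[
(1+\bar y)^2=\E D^2+O(\epsilon^2)=1-\sigma_u^2+O(\epsilon^2).
\]
Taking the positive root gives $\bar y=-\sigma_u^2/2+O(\epsilon^2)$, which proves \eqref{eq:moments}.

On the event of Theorem~\ref{thm:coupling}, $\kappa\hat x_t=O(\epsilon^2)$, so (Sharpness) and \eqref{eq:moments} give \eqref{eq:gap}. If $\max_t\norm{v_t}=O(1)$ almost surely, enlarge the constant $r$ so that Appendix~\ref{app:finish} applies to almost every path. Then take expectations in \eqref{eq:gap}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:moments} uses the initial condition only through $\hat x,\hat y\in L^2$ and $\eta\E\hat y\ge-\frac12$. It therefore applies to any stationary law with these two properties, at whatever time that law is reached.
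\end{remark}

\section{Supplement: Longer Horizons}\label{app:long}

Nothing above depends on this appendix.

\begin{proposition}
Fix any $c_\T,c_0>0$ and $\omega\in(0,1)$. If $\epsilon$ is sufficiently small, Theorem~\ref{thm:coupling} holds for this $c_\T$, with $r$ and the implied constants depending also on $c_\T$.
\end{proposition}

\begin{proof}
Apart from Lemma~\ref{lem:conf}, Appendix~\ref{app:coupling} needs only that $r$ be large enough for $\norm{\td_t}\le r-1$, and that $\epsilon$ be small given $r$. So it suffices to reprove that lemma.

For $\theta=xu_0+z$ with $z\perp u_0$, let $V(\theta)=x^2+2\norm z^2$. Apply $V$ to \eqref{eq:taylor} at $t=0$. The terms $\pm2x^2y$ cancel, so on $\B$
\[
V(G(\theta))-V(\theta)=\kappa_0x^3-4\ip z{g_0+H_0z}+O(\epsilon^2)\le\kappa_0x^3+K\epsilon\,(1+V(\theta))+O(\epsilon^2),
\]
where $K$ does not depend on $r$.

Let $\tau$ be the first time with $\norm{\theta_\tau}>r-1$, and let $x_j=\ip{u_0}{\theta_j}$. For $j+1<\tau$, \eqref{eq:G} gives $x_j+x_{j+1}=O(\epsilon+\norm{\xi_j})$, and so $x_j^3+x_{j+1}^3=O(\epsilon+\norm{\xi_j})$. Pair consecutive terms, leaving at most one over. Since $\kappa_0=O(\epsilon)$ and $\E\norm{\xi_j}=O(\sqrt\epsilon)$, we get $\E\bigl|\kappa_0\sum_{j<t\wedge\tau}x_j^3\bigr|=O(\sqrt\epsilon)$ for $t\le\T$.

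Because $V$ is quadratic and the noise is centered, the noise adds at most $2C_\xi\epsilon$ per step to $m_t=\E V(\theta_{t\wedge\tau})$. For small $\epsilon$ we thus have
\[
m_t\le K'+K\epsilon\sum_{j<t}m_j,\qquad K'=2c_0+(K+2C_\xi)c_\T+1.
\]
By induction $m_t\le K'(1+K\epsilon)^t\le K'\exp(Kc_\T)$, a bound independent of $r$. Markov's inequality gives $\Pr(\tau\le\T)\le m_\T/(r-1)^2$, which is at most $\omega$ for large $r$.
\end{proof}

\end{document}
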